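\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Pairs}{\mathcal{P}}
\DeclareMathOperator{\vol}{Vol}
\DeclareMathOperator{\sgn}{sgn}

\title{A Short Proof of Consistency for Anomaly Detectors Learned from KNN Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short consistency proof for the anomaly detectors of Root, Saligrama and Qian. These rank a test point among the training data, either by its $K$-nearest neighbor distance or by a kernel function trained to imitate that distance. We first bound the error of any such rank by the fraction of comparisons in which it disagrees with the density. We then control this fraction by a binomial tail bound for the first detector, and by the hinge loss for the second. Both scores converge almost surely to the $p$-value of the test sample, the second for a choice of regularization that does not depend on the density. The learned decision regions converge to the minimum volume sets, uniformly in the false alarm level, for every regularization sequence allowed in the original paper.
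\end{abstract}

\section{Introduction}

An anomaly detector must decide, from nominal data alone, whether a new observation is unusual. At false alarm level $\alpha$, the ideal detector accepts a set of least volume among those of nominal probability $1-\alpha$ \cite{SN}. These sets are all level sets of one function, the $p$-value, so it is enough to estimate that function.

Root, Saligrama and Qian \cite{RSQ} study two estimates. The first, due to Zhao and Saligrama \cite{ZS}, is the rank of the test point's $K$-nearest neighbor ($K$-NN) distance. The second, introduced in \cite{QRSC,QRS}, replaces this distance by a ranking SVM trained on the $K$-NN ordering. The main result, Theorem 6 of \cite{RSQ}, is that the learned score converges almost surely to the $p$-value. It builds on Theorem 2 there, which says the same of the $K$-NN score. We prove both. Theorem 6 leaves several quantifiers implicit, and the remark after our Theorem \ref{thm:main} says exactly how we read them.

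The existing arguments have two parts. For the $K$-NN score, \cite{ZS,RSQ} split the sample, compute the limiting mean of an auxiliary $\epsilon$-graph score, transfer this to the $K$-NN graph, and obtain concentration from a covering by cones. Our proof needs none of these steps. For the learned score, \cite{QRSC,QRS,RSQ} prove convergence of the hinge risk, and then use a swapping argument to show that a minimizer of the unpenalized risk orders points correctly. That minimizer does not exist (see the note after Lemma \ref{lem:approx}). We bound the error of the score directly by the hinge loss, so that no result on exact ordering is required.

The tools are classical. The $K$-NN density estimate is from \cite{LQ}. Lemma \ref{lem:radius} is a version of its uniform consistency, due to Devroye and Wagner \cite{DW}, and we prove it from scratch. Ranking by a density estimate is used for prediction regions in \cite{LRW}, and uniform bounds on $K$-NN distances are used for anomaly detection in \cite{GAR}. As in \cite{RSQ}, our treatment of the regularized problem rests on covering numbers \cite{CS} and universal kernels \cite{St}. Clipping the loss is familiar from margin bounds \cite{Ba}, and our use of strong convexity from stability theory \cite{BE}. Risk consistency for convex ranking with independent labeled data is treated in \cite{CLV}. What we add is a short route from these ideas to the two theorems, including the step from small risk to pointwise convergence.

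Section 2 fixes the assumptions, and Section 3 gives the inequality behind both proofs. Section 4 treats the $K$-NN score. Section 5 treats the learned score and its decision regions.

\section{Problem Setting \& Assumptions}

Let $x_1,x_2,\dots$ be i.i.d.\ with law $P$ and density $f$, which vanishes outside $Q=[0,1]^d$. Let $P_n$ be the empirical measure of $S=\{x_1,\dots,x_n\}$. We write $\mu\psi=\int\psi\,d\mu$, $P^2=P\otimes P$ and $P_n^2=P_n\otimes P_n$. Throughout we assume:
\begin{itemize}
\item[(A1)] On $Q$, the density $f$ is Lipschitz and almost everywhere positive.
\item[(A2)] For some $M$ and $\beta\in(0,1]$, we have $P^2\{|f(x)-f(y)|\le t\}\le Mt^\beta$ for all $t>0$.
\item[(A3)] $K=K_n$ satisfies $K/\log n\to\infty$ and $K/n\to0$.
\end{itemize}
Positivity is used only in Section 5, to pass from $P$ to Lebesgue measure.

These conditions follow from those of \cite{RSQ}. There $f$ is $C^2$ with bounded gradient and $K$ has order $n^{2/5}$. Moreover the likelihood ratio $1/f$ is finite and has no flat spots on the cube: the set $\{y:|1/f(y)-1/f(x)|<s\}$ has measure $O(s)$, uniformly in $x$. Since $f$ is bounded, this holds for $P$ if it holds for Lebesgue measure. For small $t$, the inequalities $f(x)\ge t^{1/3}$ and $|f(x)-f(y)|\le t$ imply $|1/f(y)-1/f(x)|<2t^{1/3}$. As $P\{f<t^{1/3}\}\le t^{1/3}$, we obtain (A2) with $\beta=1/3$.

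We measure errors by
\[
\delta=\delta_n:=\Big(\frac{\log n}{K}+\frac Kn\Big)^{1/(3d)}\longrightarrow0 .
\]
For large $n$ this choice gives
\begin{equation}\label{eq:delta}
K/n\le\delta^{3d},\qquad K\delta^3\ge\log n,\qquad (\log n)/n\le\delta^2 .
\end{equation}

\section{The $p$-value and Ranks}

The $p$-value of $\eta\in Q$ is $p(\eta)=P\{f\le f(\eta)\}$. By (A2) the law of $f(x_1)$ has no atoms, so $p(x_1)$ is uniform on $[0,1]$. For $\alpha\in(0,1)$ the set $U_{1-\alpha}=\{p\ge\alpha\}$ therefore has mass $1-\alpha$, and it equals $\{f\ge t\}$ for some $t>0$. It minimizes $t\vol(A)-P(A)=\int_A(t-f)$ over sets $A$, so it has least volume among sets of mass at least $1-\alpha$.

Define the \emph{margin} of a function $g:Q\to\R$ on a pair of points by
\[
m_g(x,y)=\sgn\big(f(x)-f(y)\big)\,\big(g(x)-g(y)\big).
\]
It is symmetric in $x$ and $y$, and
\begin{equation}\label{eq:margin}
m_f(x,y)=|f(x)-f(y)|,\qquad |m_g-m_h|(x,y)\le|g-h|(x)+|g-h|(y).
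\end{equation}

\begin{lem}\label{lem:rank}
Let $r_g(\eta)$ be either $P_n\{g<g(\eta)\}$ or $P_n\{g\le g(\eta)\}$. Almost surely, uniformly in $g$ and $\eta$,
\[
|r_g(\eta)-p(\eta)|\le P_n\{y:m_g(\eta,y)\le0\}+o(1).
\]
\end{lem}

\begin{proof}
A point $x_i$ with $m_g(\eta,x_i)>0$ contributes equally to $r_g(\eta)$ and to $P_n\{f\le f(\eta)\}$. The latter converges to $p(\eta)$ uniformly in $\eta$, by the Glivenko--Cantelli theorem for the variables $f(x_i)$.
\end{proof}

\section{The $K$-NN Score and Consistency}

\subsection{The Score Function}

Let $R_S(x)$ be the distance from $x$ to its $K$th nearest neighbor in $S\setminus\{x\}$, and let $v$ be the volume of the unit ball. Put $\hat f(x)=K/(nvR_S(x)^d)$. The $K$-NN score is
\[
\hat p_K(\eta)=\frac1n\sum_{i=1}^n\I_{\{R_S(\eta)\le R_S(x_i)\}}=P_n\{\hat f\le\hat f(\eta)\}.
\]

\begin{thm}\label{thm:knn}
Let $\eta\in Q$ be an interior point, or a point with $f(\eta)=0$. Then $\hat p_K(\eta)\to p(\eta)$ almost surely.
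\end{thm}

If $f$ is continuous on all of $\R^d$, it vanishes on $\partial Q$, and the theorem covers every $\eta\in Q$. Otherwise the restriction cannot be dropped, as we show after the proof.

\subsection{Theory: Proof of Theorem \ref{thm:knn}}

We need one lemma. Write $Q_s=[s,1-s]^d$.

\begin{lem}\label{lem:radius}
Fix $\eta$ as in Theorem \ref{thm:knn}. Almost surely, for all large $n$, we have $|\hat f-f|\le2\delta$ at $\eta$ and at every point of $S\cap Q_\delta$.
\end{lem}

\begin{proof}
Let $x$ be $\eta$ or a fixed point of $Q_\delta$. All estimates below are uniform in $x$. For large $n$, either the ball of radius $\delta$ about $x$ lies in $Q$, or $f(x)=0$. In both cases $|f(y)-f(x)|=O(|y-x|)$ on that ball.

Consider the threshold $t=f(x)+\delta$ and, if $f(x)>2\delta$, also $t=f(x)-\delta$. It suffices to show that $\hat f(x)<t$ for the first and $\hat f(x)\ge t$ for the second. Note that $\delta\le t\le\|f\|_\infty+1$. Define $\rho$ by $nv\rho^d=K/t$, so that $\rho=O(\delta^2)$ by \eqref{eq:delta}. Then $\hat f(x)\ge t$ exactly when the number $Z$ of points of $S\setminus\{x\}$ within distance $\rho$ of $x$ is at least $K$.

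The count $Z$ is binomial with $n$ trials, or with $n-1$ trials if we condition on $x_i=x$. Either way,
\[
\E Z=\frac Kt\big(f(x)+O(\delta^2)\big).
\]
Hence, for some constant $c>0$, we have $\E Z\le(1-c\delta)K$ at the first threshold and $\E Z\ge(1+c\delta)K$ at the second. By the Chernoff bound and \eqref{eq:delta}, the required inequality fails with probability at most
\[
\exp\Big(-\frac{(K-\E Z)^2}{2\max(K,\E Z)}\Big)\le e^{-c^2K\delta^2/4}\le n^{-3}
\]
for large $n$. Sum over the two thresholds and the points $\eta,x_1,\dots,x_n$, and apply the Borel--Cantelli lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:knn}]
Fix $s>0$. By Lemma \ref{lem:radius} and \eqref{eq:margin}, for large $n$ every $y\in S\cap Q_s$ with $|f(y)-f(\eta)|>s$ has $m_{\hat f}(\eta,y)>0$. Lemma \ref{lem:rank} and the strong law of large numbers give
\[
\limsup_n|\hat p_K(\eta)-p(\eta)|\le P(Q\setminus Q_s)+P\{|f-f(\eta)|\le s\}\quad\text{a.s.}
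\]
The right side tends to $0$ with $s$.
\end{proof}

\noindent\textbf{Remark 1.} The proof in \cite{RSQ} concerns a split score, which uses $q+1$ of the points for the training distances and the other $q$ for the distance at $\eta$. Our proof covers that score too. Take $n=q+1$ in Lemma \ref{lem:radius}, whose proof allows $n$ or $n-1$ trials and uses only a union bound.

\medskip
\noindent\textbf{Remark 2.} Let $f(x)=x+1/2$ on $[0,1]$ and $\eta=1$. Half of each small ball about $\eta$ is empty, so the same argument gives $\hat f(1)\to3/4$ and $\hat p_K(1)\to P\{f\le3/4\}=5/32$. But $p(1)=1$.

\section{The Learned Score and Consistency}

\subsection{Learning the Score Function}

Let $H$ be the reproducing kernel Hilbert space on $Q$ of the kernel $\kappa(x,y)=e^{-|x-y|^2/\sigma^2}$, with norm $\|\cdot\|$. We use three facts about it:
\begin{itemize}
\item $\|g\|_\infty\le\|g\|$, by the reproducing property.
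\item The ball $B_\lambda=\{g:\lambda\|g\|^2\le1\}$ has a finite $\epsilon$-net in the supremum norm, by the Arzel\`a--Ascoli theorem. Let $N(\lambda,\epsilon)$ be the least size of such a net.
\item $H$ is dense in $C(Q)$ \cite{St}.
\end{itemize}
Any other kernel with these properties would serve.

Let $\ell(t)=\max(0,1-t)$ and $\Pairs=\{(i,j):R_S(x_i)<R_S(x_j)\}$. Given nonrandom $\lambda_n>0$, define
\[
\hat L(g)=\frac1{|\Pairs|}\sum_{(i,j)\in\Pairs}\ell\big(g(x_i)-g(x_j)\big),\qquad
\hat g=\arg\min_{g\in H}\ \hat L(g)+\lambda_n\|g\|^2,
\]
with $\hat L=0$ if $\Pairs$ is empty. Comparison with $g=0$ shows that $\hat g\in B_{\lambda_n}$. The learned score is
\[
\hat R_n(\eta)=P_n\{\hat g<\hat g(\eta)\}.
\]
This is the unquantized score of \cite[Section 5]{RSQ}, with the sign of $\hat g$ reversed. The proofs below are unchanged if $1/|\Pairs|$ is replaced by $2/n^2$. Proposition 8 of \cite{RSQ} asks for a suitable choice of $\lambda_n$ with
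\begin{equation}\label{eq:adm}
\lambda_n\to0,\qquad \log N(\lambda_n,\epsilon)=o(n\lambda_n)\quad\text{for each }\epsilon>0 .
\end{equation}

\begin{thm}\label{thm:main}
\begin{enumerate}
\item[(a)] Suppose that $\lambda_n\to0$ and $\log N(\lambda_n,\epsilon)=o(n)$ for each $\epsilon>0$, as is the case under \eqref{eq:adm}. Then $\int|\hat R_n-p|\,dP\to0$ almost surely.
\item[(b)] There is a sequence $\lambda_n$ satisfying \eqref{eq:adm}, and depending only on the kernel and on $(K_n)$, such that for Lebesgue-almost every $\eta\in Q$,
\[
\hat R_n(\eta)\to p(\eta)\quad\text{a.s.}
\]
In particular this holds for a test sample $\eta$ drawn, independently of the data, from any density on $Q$.
\end{enumerate}
\end{thm}

\noindent\textbf{Remark 3 (scope).} Part (b) is Theorem 6 of \cite{RSQ}, read as follows. Its ``$K=O(n^{2/5})$'' means $K$ of order $n^{2/5}$, as in Lemmas 4 and 5 there. The test point is random, as in the model there. The sequence $\lambda_n$, which that theorem does not specify, is to be chosen subject to \eqref{eq:adm}. We do not prove the stronger assertions that the limit in (b) holds at every individual $\eta$, or for every sequence satisfying \eqref{eq:adm}. For all such sequences, part (a) gives convergence in probability at the test sample, and almost sure convergence of the decision regions (Corollary \ref{cor:mv}).

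\subsection{Proof of Theorem \ref{thm:main}}

Let $L(g)=P^2\ell(m_g)$ be the hinge risk for the true ordering. There are three steps:
\begin{enumerate}
\item Approximating large multiples of $f$, we find functions in $H$ of small risk.
\item We show that empirical and true losses agree uniformly on $B_{\lambda_n}$.
\item We apply Lemma \ref{lem:rank}, using $\I_{\{t\le0\}}\le\min(\ell(t),1)$.
\end{enumerate}

\begin{lem}\label{lem:approx}
There are constants $1\le C_1\le C_2\le\cdots$, depending only on the kernel, and functions $h_k\in H$ with $\|h_k\|\le C_k$ and $\sum_kL(h_k)<\infty$.
\end{lem}

\begin{proof}
The functions on $Q$ with supremum norm and Lipschitz constant at most $2^k$ form a compact subset of $C(Q)$. Cover it by finitely many balls of radius $1$ with centers in $H$, and let $C_k$ bound the norms of these centers. For a small $c>0$ independent of $k$, the function $2^kcf$ lies in one of the balls. Let $h_k$ be its center. By \eqref{eq:margin}, $m_{h_k}(x,y)\ge2^kc|f(x)-f(y)|-2$. Thus
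\[
L(h_k)\le3P^2\{2^kc|f(x)-f(y)|\le3\}=O(2^{-\beta k}).\qedhere
\]
\end{proof}

In particular $\inf_HL=0$. The infimum is not attained, since a continuous $g$ has $m_g<1/2$ on all sufficiently close pairs.

\begin{lem}\label{lem:unif}
Fix a probability measure $\nu$ on $Q$ and nonrandom $\lambda_n,\epsilon_n,b_n>0$. Put $\phi=\min(\ell,b_n)$ and
\[
\Delta_n=\epsilon_n+b_n\Big(\delta^\beta+\sqrt{n^{-1}\log N(\lambda_n,\epsilon_n)}\Big).
\]
Almost surely, uniformly over $g\in B_{\lambda_n}$,
\begin{align}
(\nu\otimes P_n)\phi(m_g)&=(\nu\otimes P)\phi(m_g)+O(\Delta_n),\label{eq:test}\\
\frac1{|\Pairs|}\sum_{(i,j)\in\Pairs}\phi\big(g(x_i)-g(x_j)\big)&=P^2\phi(m_g)+O(\Delta_n).\label{eq:train}
\end{align}
\end{lem}

\begin{proof}
For measurable $\psi:Q^2\to[0,1]$, the variables $(\nu\otimes P_n)\psi$ and $P_n^2\psi$ have means $(\nu\otimes P)\psi$ and $P^2\psi+O(1/n)$. Each changes by at most $2/n$ when one sample point is changed. By McDiarmid's inequality \cite{McD}, each deviates from its mean by more than $s$ with probability at most $2e^{-ns^2/2}$. Given $N=N_n$ nonrandom functions $\psi$, take $s=2\sqrt{n^{-1}\log(nN)}$. The union bound, Borel--Cantelli and \eqref{eq:delta} show that almost surely all the deviations are $O(\delta+\sqrt{n^{-1}\log N})$.

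Apply this to $\phi(m_h)/b_n$, with $h$ in a smallest $\epsilon_n$-net of $B_{\lambda_n}$. Replacing $g$ by the nearest $h$ changes $\phi(m_g)$ by at most $2\epsilon_n$. This proves \eqref{eq:test}, and also $P_n^2\phi(m_g)=P^2\phi(m_g)+O(\Delta_n)$.

It remains to account for the wrong preferences. Let $E$ be the set of pairs $(x,y)$ that lie outside $Q_\delta^2$ or satisfy $|f(x)-f(y)|\le4\delta$. Then $P^2(E)=O(\delta^\beta)$, so $P_n^2(E)=O(\delta^\beta)$ by the case $N=1$. If $(x_i,x_j)\notin E$, Lemma \ref{lem:radius} shows that $\hat f$ and $f$ order the two points alike. Hence $\Pairs$ differs in $O(n^2\delta^\beta)$ elements from $\{(i,j):f(x_i)>f(x_j)\}$. The latter set almost surely contains exactly one orientation of each pair $i\ne j$, and on it $g(x_i)-g(x_j)=m_g(x_i,x_j)$. The left side of \eqref{eq:train} is therefore $P_n^2\phi(m_g)+O(b_n\delta^\beta)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
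Choose $\epsilon_n\to0$ so slowly that $\log N(\lambda_n,\epsilon_n)=o(n)$. Then $\Delta_n\to0$ whenever $b_n$ is constant. Lemma \ref{lem:rank}, followed by Lemma \ref{lem:unif} with $b_n=1$ and $\nu=P$, gives almost surely
\[
\int|\hat R_n-p|\,dP\le(P\otimes P_n)\phi(m_{\hat g})+o(1)=P^2\phi(m_{\hat g})+o(1)\le\hat L(\hat g)+o(1).
\]
For fixed $k$ we have $\hat L(\hat g)\le\hat L(h_k)+\lambda_nC_k^2\to L(h_k)$, by \eqref{eq:train} with $b_n=1+2C_k$. Now let $k\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Put $\mu_k=2^{-k}C_k^{-2}$. The functional $J_k(g)=L(g)+\mu_k\|g\|^2$ is continuous and strongly convex. It thus has a minimizer $g_k$, which lies in $B_{\mu_k}$ and satisfies
\begin{equation}\label{eq:convex}
\mu_k\|g-g_k\|^2\le J_k(g)-J_k(g_k)\qquad(g\in H).
\end{equation}
Let $e_k(\eta)=\int\ell(m_{g_k}(\eta,y))\,dP(y)$. Since $L(g_k)\le J_k(h_k)$,
\[
\int\sum_ke_k\,dP=\sum_kL(g_k)\le\sum_k\big(L(h_k)+2^{-k}\big)<\infty .
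\]
So $e_k(\eta)\to0$ for $P$-almost every $\eta$, and by (A1) for Lebesgue-almost every $\eta\in Q$. Fix such an $\eta$.

We let $\lambda_n$ run slowly through the values $\mu_k$. Let $k(n)$ be the largest $k$ with
\[
1/\mu_k\le\log(1/\delta_n)\qquad\text{and}\qquad N(\mu_k,\mu_k^2)\le n,
\]
or $1$ if there is none, and set $\lambda_n=\mu_{k(n)}$. This choice does not involve $f$. Every fixed $k$ eventually qualifies, so $k(n)\to\infty$. For fixed $\epsilon$ and large $n$, both $1/\lambda_n$ and $\log N(\lambda_n,\epsilon)$ are at most $\log n$, which gives \eqref{eq:adm}.

Apply Lemma \ref{lem:unif} with $\nu$ the point mass at $\eta$, $\epsilon_n=\lambda_n^2$ and $b_n=3/\lambda_n$. Hinge losses on $B_{\lambda_n}$ are at most $1+2\lambda_n^{-1/2}\le b_n$, so $\phi$ may be replaced by $\ell$. Also
\[
\Delta_n/\lambda_n=O\big(\lambda_n+\delta^\beta\log^2(1/\delta)\big)\to0 .
\]
By \eqref{eq:convex}, the minimality of $\hat g$, and \eqref{eq:train},
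\[
\|\hat g-g_{k(n)}\|_\infty^2\le\frac{2}{\lambda_n}\sup_{B_{\lambda_n}}|\hat L-L|\to0\quad\text{a.s.}
\]
Lemma \ref{lem:rank}, \eqref{eq:test} and \eqref{eq:margin} now give, almost surely,
\[
|\hat R_n(\eta)-p(\eta)|\le\int\ell(m_{\hat g}(\eta,y))\,dP(y)+o(1)=e_{k(n)}(\eta)+o(1)\to0 .
\]
The statement for a random test sample follows by Fubini's theorem.
\end{proof}

\subsection{Convergence to the Minimum Volume Sets}

At level $\alpha$ the learned detector accepts the region $A_{n,\alpha}=\{x\in Q:\hat R_n(x)>\alpha\}$.

\begin{cor}\label{cor:mv}
Under the hypotheses of Theorem \ref{thm:main}(a), almost surely and uniformly in $\alpha\in(0,1)$,
\[
P(A_{n,\alpha})\to1-\alpha\qquad\text{and}\qquad\vol(A_{n,\alpha}\,\triangle\,U_{1-\alpha})\to0 .
\]
\end{cor}

\begin{proof}
On the symmetric difference we have $|p-\alpha|\le|\hat R_n-p|$. Since $p$ is uniform under $P$, for every $s>0$,
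\[
P(A_{n,\alpha}\,\triangle\,U_{1-\alpha})\le2s+\frac1s\int|\hat R_n-p|\,dP .
\]
The left side thus tends to $0$ uniformly in $\alpha$. So does the volume, because Lebesgue measure on $Q$ is finite and absolutely continuous with respect to $P$.
\end{proof}

\section{Conclusions}

Both scores are consistent for the same reason: a rank can be wrong only through wrong comparisons. Nearest neighbor distances make such comparisons only near ties in the density or near the boundary. The learned ranker pays for each one in hinge loss, and that loss is small because the ranker competes with approximations to large multiples of the density. The argument needs only a Lipschitz density without flat spots, and it allows any $K$ with $\log n\ll K\ll n$.

\end{document}
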